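\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{pro}{Proposition}[section]
\newtheorem*{lem}{Lemma}

\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A short proof of the limit theorem for\\
multivariate maxima of moving multivariate maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
Ferreira found the limiting law of the componentwise maxima, and the
multivariate extremal index, of an M5 process whose innovation copula is
positive lower orthant dependent and is attracted by a max-stable copula. We
prove these results from the union bound and dominated convergence, by showing
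that setting every lag to zero changes the distribution function of the maxima
only by a vanishing boundary term. We keep the attraction hypothesis but do not
need orthant dependence.}

\section{Introduction}

The M5 processes of Ferreira (2011) extend the M4 processes of Smith and
Weissman (1996) by allowing vector innovations. The main theorem about them
identifies the limiting law of the componentwise maxima, and with it the
multivariate extremal index. This note gives a short, self-contained proof.

Take independent random vectors $\bZ_{l,m}=(Z_{l,m,1},\ldots,Z_{l,m,d})$,
$l\geq1$, $m\in\mathbb Z$, each with copula $C_{\bZ}$ and with margins
$P(Z_{l,m,j}\leq z)=e^{-1/z}$, $z>0$. Take also coefficients
$\alpha_{l,k,j}\geq0$ such that $\sum_{l,k}\alpha_{l,k,j}=1$ for every $j$.
Throughout, $l$ runs over the positive integers, the lag $k$ over $\mathbb Z$,
and $j$ over $\{1,\ldots,d\}$. The M5 process $\bY_t=(Y_{t,1},\ldots,Y_{t,d})$
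and its vector of maxima $\bM_n$ are given by
\begin{equation}\label{def}
Y_{t,j}=\sup_{l,k}\alpha_{l,k,j}Z_{l,t-k,j},
\qquad M_{n,j}=\max_{1\leq t\leq n}Y_{t,j}.
\end{equation}
Operations and inequalities on vectors are componentwise, with $n/0=\infty$ and
$0^0=1$. For $\bx\in[0,\infty)^d$ we write $|\bx|=x_1+\cdots+x_d$, and we put
\[
\bal_{l,k}=(\alpha_{l,k,1},\ldots,\alpha_{l,k,d}),\qquad
\ba_l=(a_{l,1},\ldots,a_{l,d}),\qquad a_{l,j}=\sup_k\alpha_{l,k,j}.
\]
The process is stationary, and independence gives
\begin{equation}\label{law}
P(\bY_t\leq\by)=\prod_{l,k}C_{\bZ}\big(e^{-\bal_{l,k}/\by}\big),
\qquad \by\in(0,\infty]^d.
\end{equation}
In particular $\bY_t$ has standard Fr\'echet margins. Its copula is denoted by
$C_{\bY}$.

Our only further hypothesis is that $C_{\bZ}$ is attracted by a max-stable
copula $C^*$:
\begin{equation}\label{doa}
\lim_{n\to\infty}C_{\bZ}^n(\bu^{1/n})=C^*(\bu),\qquad \bu\in[0,1]^d.
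\end{equation}
Max-stability means that $C^*(\bu^s)=C^*(\bu)^s$ for all $s>0$. The theorem then
states that
\[
P(\bM_n\leq n/\bt)\longrightarrow\prod_l C^*(e^{-\ba_l\bt}),
\qquad \bt\in[0,\infty)^d.
\]

Ferreira (2011) assumes in addition positive lower orthant dependence,
$C_{\bZ}(\bu)\geq u_1\cdots u_d$, which serves to dominate logarithms of
$C_{\bZ}$. Her proof starts from the exact law of $\bM_n$, which involves the
sliding maxima $\max_{1-m\leq k\leq n-m}\alpha_{l,k,j}$. It locates the
maximising lags, orders them, and cuts the sum over $m$ into three ranges. The
two outer ranges are cut again and handled with Lemma 3.2 of Smith and Weissman
(1996). We avoid all these steps by never computing the law of $\bM_n$. Each
coefficient is treated separately: deleting its lag $k$ shifts a window of $n$
innovations by $|k|$ places, and the union bound controls the total effect of
these shifts.

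The principle that the largest coefficient governs the maximum is well known;
see Davis and Resnick (1985) for moving averages. Krizmani\'c (2022) compares
the maxima of a multivariate linear process with those of its innovations
multiplied by the largest coefficients, which is also our comparison. He works
with point processes, takes innovations with asymptotically independent
components, and reaches infinite order by truncation. B\"ucher and Segers (2014,
Proposition 4.1) find the limiting copula of $\bM_n$ under (\ref{doa}) alone,
for a single value of $l$ and finitely many lags. For M4 processes, Segers
(2006) gives an approach through rare events, and Bai and D\"uker (2025) allow
certain dependent innovations by using the approximation method of Chernick
{\it et al.} (1991). Our boundary count has a classical analogue in the
reduction of sums of a linear process to sums of its innovations (see, for
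instance, Phillips and Solo, 1992). What this note adds is the direct estimate
(\ref{key}), which covers infinitely many $l$ and $k$ and any copula in one
step.

Section 2 proves the limit theorem, after its counterpart for independent
vectors. Section 3 deduces the extremal index and Section 4 the tail dependence
coefficients. Propositions 2.1, 2.2 and 3.1 carry the same numbers as the
corresponding results of Ferreira (2011).

\section{Max-attraction of the M5 process}

For $c\geq0$, the Fr\'echet margins satisfy
\begin{equation}\label{tail}
P(cZ_{l,m,j}>n)=1-e^{-c/n}\leq c/n.
\end{equation}
For $\bx\in[0,\infty)^d$ let $G(\bx)=C^*(e^{-\bx})$ and
\begin{equation}\label{Gn}
G_n(\bx)=C_{\bZ}^n(e^{-\bx/n})
=P\big(x_jZ_{l,m,j}\leq n\text{ for all $j$ and }1\leq m\leq n\big),
\end{equation}
where the choice of $l$ is immaterial. By (\ref{doa}), $G_n\to G$ pointwise.
This convergence extends to infinite products by the usual argument for
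Tannery's theorem.

\begin{lem}
Assume \textup{(\ref{doa})}. If $(\bx_i)$ is a countable family in
$[0,\infty)^d$ with $\sum_i|\bx_i|<\infty$, then
$\prod_iG_n(\bx_i)\to\prod_iG(\bx_i)$.
\end{lem}

\begin{proof}
By (\ref{tail}), (\ref{Gn}) and the union bound, $G_n(\bx)$ lies in
$[1-|\bx|,1]$. So does its limit $G(\bx)$, and hence
$|G_n(\bx)-G(\bx)|\leq|\bx|$. All the factors belong to $[0,1]$, so telescoping
gives
\[
\Big|\prod_iG_n(\bx_i)-\prod_iG(\bx_i)\Big|
\leq\sum_i|G_n(\bx_i)-G(\bx_i)|.
\]
The right side tends to zero by dominated convergence.
\end{proof}

Write $\hat\bM_n$ for the componentwise maximum of $n$ independent copies of
$\bY_1$.

\begin{pro}\label{iid}
Assume \textup{(\ref{doa})}. For every $\bt\in[0,\infty)^d$,
\[
\lim_{n\to\infty}P(\hat\bM_n\leq n/\bt)
=\hat\gamma(\bt):=\prod_{l,k}C^*(e^{-\bal_{l,k}\bt}).
\]
Equivalently, $C_{\bY}$ is attracted by
$\hat C(\bu)=\prod_{l,k}C^*(\bu^{\bal_{l,k}})$.
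\end{pro}

\begin{proof}
By (\ref{law}) the probability equals $\prod_{l,k}G_n(\bal_{l,k}\bt)$, and the
Lemma applies because $\sum_{l,k}|\bal_{l,k}\bt|=|\bt|$. The same probability
is $C_{\bY}^n(\bu^{1/n})$ at $\bu=e^{-\bt}$. If some $u_j=0$, then
$C_{\bY}^n(\bu^{1/n})$ and $\hat C(\bu)$ both vanish.
\end{proof}

We come to the main theorem.

\begin{pro}\label{main}
Assume \textup{(\ref{doa})}. For every $\bt\in[0,\infty)^d$,
\[
\lim_{n\to\infty}P(\bM_n\leq n/\bt)
=\gamma(\bt):=\prod_l C^*(e^{-\ba_l\bt}).
\]
\end{pro}

\begin{proof}
Let $E_{l,k,j}(m)=\{\alpha_{l,k,j}\tau_jZ_{l,m,j}>n\}$, and compare the events
\[
A=\bigcup_{l,k,j}\ \bigcup_{m=1-k}^{n-k}E_{l,k,j}(m)
\qquad\text{and}\qquad
B=\bigcup_{l,k,j}\ \bigcup_{m=1}^{n}E_{l,k,j}(m).
\]
By (\ref{def}), $A^c=\{\bM_n\leq n/\bt\}$. In $B$ the range of $m$ does not
depend on $k$, so $B^c$ is the event that $a_{l,j}\tau_jZ_{l,m,j}\leq n$ for all
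$l$, $j$ and $1\leq m\leq n$. By (\ref{Gn}) and independence,
$P(B^c)=\prod_lG_n(\ba_l\bt)$.

Each of the windows $\{1-k,\ldots,n-k\}$ and $\{1,\ldots,n\}$ has $\min(|k|,n)$
points outside the other. By (\ref{tail}) and the union bound, both
$P(A\setminus B)$ and $P(B\setminus A)$ are therefore at most
$\sum_{l,k,j}\min(|k|,n)\,\alpha_{l,k,j}\tau_j/n$. Hence
\begin{equation}\label{key}
\Big|P(\bM_n\leq n/\bt)-\prod_lG_n(\ba_l\bt)\Big|
\leq\sum_{l,k,j}\alpha_{l,k,j}\tau_j\min\Big(\frac{|k|}{n},1\Big).
\end{equation}
The right side tends to zero by dominated convergence, since
$\sum_{l,k,j}\alpha_{l,k,j}\tau_j=|\bt|$. The product tends to $\gamma(\bt)$ by
the Lemma, since $\sum_l|\ba_l\bt|\leq|\bt|$.
\end{proof}

With $C^*(\bu)=\min_ju_j$ we recover the M4 limit of Smith and Weissman (1996),
$\gamma(\bt)=\exp(-\sum_l\max_ja_{l,j}\tau_j)$.

For an example without positive lower orthant dependence, let $d=2$ and
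$C_{\bZ}(u_1,u_2)=\max(u_1+u_2-1,0)$. Here (\ref{doa}) holds with
$C^*(u_1,u_2)=u_1u_2$, so that $\gamma(\bt)=\exp(-\sum_{l,j}a_{l,j}\tau_j)$.

The derivation of (\ref{key}) does not use (\ref{doa}), so that inequality holds
for every copula $C_{\bZ}$ and every $n$. If $C_{\bZ}$ is itself max-stable,
then $G_n=G$, and (\ref{key}) is an explicit error bound for
Proposition~\ref{main}.

\section{The extremal index of the M5 process}

Following Nandagopalan (1990), $\{\bY_t\}$ has multivariate extremal index
$\theta(\bt)\in[0,1]$ if, for each $\bt\in[0,\infty)^d\setminus\{\mathbf 0\}$,
there are levels $\bu_n$ with three properties:
$nP(Y_{1,j}>u_{n,j})\to\tau_j$ for all $j$; $P(\hat\bM_n\leq\bu_n)$ has a
positive limit; and $P(\bM_n\leq\bu_n)$ tends to that limit raised to the power
$\theta(\bt)$.

\begin{pro}\label{index}
Under \textup{(\ref{doa})}, the process \textup{(\ref{def})} has multivariate
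extremal index
\[
\theta(\bt)=
\frac{\sum_l\log C^*\big(e^{-a_{l,1}\tau_1},\ldots,e^{-a_{l,d}\tau_d}\big)}
{\sum_{l,k}\log C^*\big(e^{-\alpha_{l,k,1}\tau_1},\ldots,
e^{-\alpha_{l,k,d}\tau_d}\big)},\qquad \bt\neq\mathbf 0,
\]
and its $j$th component has extremal index $\theta_j=\sum_la_{l,j}$.
\end{pro}

\begin{proof}
Take $\bu_n=n/\bt$, so that
$nP(Y_{1,j}>u_{n,j})=n(1-e^{-\tau_j/n})\to\tau_j$. The displayed ratio is
$\log\gamma(\bt)/\log\hat\gamma(\bt)$. In view of Propositions \ref{iid} and
\ref{main}, it remains to check that it is well defined and lies in $[0,1]$.

Let $p_n=1-P(\bY_1\leq n/\bt)$. The Fr\'echet margins give
$1-e^{-\max_j\tau_j/n}\leq p_n\leq|\bt|/n$. Since
$(1-p_n)^n\to\hat\gamma(\bt)$, we get $0<\hat\gamma(\bt)<1$. Next,
\[
1-P(\bM_n\leq n/\bt)\leq np_n\leq-n\log(1-p_n),
\]
and so $1-\gamma(\bt)\leq-\log\hat\gamma(\bt)$. At the point $s\bt$, by
max-stability, this reads $1-\gamma(\bt)^s\leq-s\log\hat\gamma(\bt)$. Dividing
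by $s$ and letting $s\downarrow0$ yields
$0\leq-\log\gamma(\bt)\leq-\log\hat\gamma(\bt)$, as required.

Finally, if $\tau_j$ is the only nonzero coordinate of $\bt$, then
$\hat\gamma(\bt)=e^{-\tau_j}$ and $\gamma(\bt)=\exp(-\tau_j\sum_la_{l,j})$. This
gives $\theta_j$.
\end{proof}

\section{The tail dependence of the limiting copulas}

The tail dependence formulas in Proposition 4.2 of Ferreira (2011) also hold
under (\ref{doa}) alone. By Proposition~\ref{main}, the limiting distribution
function of $\bM_n/n$ is $\bx\mapsto\gamma(1/\bx)$. Its margins are
$e^{-\theta_j/x_j}$, with $\theta_j>0$, so its copula is
\[
C(\bu)=\prod_l
C^*\big(u_1^{a_{l,1}/\theta_1},\ldots,u_d^{a_{l,d}/\theta_d}\big).
\]
Both $C$ and $\hat C$ inherit max-stability from $C^*$. For a copula $D$ with
bivariate margins $D_{j,j'}$, the upper tail dependence coefficients are
\[
\lambda^{(D)}_{j,j'}=\lim_{u\uparrow1}\frac{1-2u+D_{j,j'}(u,u)}{1-u}.
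\]

\begin{pro}
Under \textup{(\ref{doa})}, for $1\leq j<j'\leq d$,
\begin{itemize}
\item[(a)] $\displaystyle\lambda^{(\hat C)}_{j,j'}=2+\sum_{l,k}
\log C^*_{j,j'}\big(e^{-\alpha_{l,k,j}},e^{-\alpha_{l,k,j'}}\big)$;
\item[(b)] $\displaystyle\lambda^{(C)}_{j,j'}=2+\sum_l
\log C^*_{j,j'}\big(e^{-a_{l,j}/\theta_j},e^{-a_{l,j'}/\theta_{j'}}\big)$.
\end{itemize}
\end{pro}

\begin{proof}
If $D$ is max-stable, then $D_{j,j'}(u,u)=u^\epsilon$ with
$\epsilon=-\log D_{j,j'}(e^{-1},e^{-1})$, and so
$\lambda^{(D)}_{j,j'}=2-\epsilon$. Apply this to $D=\hat C$ and to $D=C$.
\end{proof}

To obtain Ferreira's form of (b), let $\bt$ have coordinates $1/\theta_j$ and
$1/\theta_{j'}$ in positions $j$ and $j'$, and zeros elsewhere. By
Proposition~\ref{index}, the sum in (b) equals
\[
\theta(\bt)\sum_{l,k}\log C^*_{j,j'}
\big(e^{-\alpha_{l,k,j}/\theta_j},e^{-\alpha_{l,k,j'}/\theta_{j'}}\big).
\]

\end{document}
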